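# Distribution-Free Inference for Spatio-Temporal Causal Effects: Confidence Intervals under Arbitrary Spatial Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimated causal effect is hard to use without a statement of its precision. In the latent spatial confounder model of Christiansen et al. (2020), the complete absence of an effect can be tested without any assumption on the spatial dependence. We ask whether the *size* of an effect can be inferred with the same guarantee, when effects vary freely and different locations are exposed at different times. For the total effect on the exposed observations, we prove that a bounded interval with coverage $1-\alpha$ exists if and only if no location is exposed for more than a fraction $\alpha$ of the time. Whenever such an interval exists, we construct one that adapts to the unknown dependence: for $n$ weakly dependent locations, it has the optimal length $n^{-1/2}$ on the scale of averages, even with a fixed number of time points. As the exposed fraction tends to zero, a refinement attains the optimal constant. In contrast, the coverage of time-clustered, panel-corrected and residual permutation intervals can tend to zero. The method also applies to average causal effects in location-wise regression models. For one covariate and Gaussian noise, we obtain in addition a finite-sample Student interval that is valid under every spatial covariance.

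## 1 Introduction

### 1.1 Uncertainty in spatio-temporal data analysis

Remote sensing and administrative records produce datasets with many locations and few time points. How much information such a dataset holds depends on its spatial dependence. If the noise is nearly independent across $n$ locations, a spatial average has an error of order $n^{-1/2}$. If the noise is driven by a few large-scale shocks, additional locations add almost nothing. With few time points the dependence is hard to estimate without a model, and a wrong model gives wrong error bars. We would therefore like intervals that are valid under every form of spatial dependence, and short when the dependence happens to be weak.

### 1.2 Causal effects

Christiansen et al. (2020) introduce a causal model in which hidden confounders are constant over time and the noise fields at different times are independent and identically distributed. They estimate the average causal effect by averaging location-wise regressions. They also give a test that permutes the time slices of the response and holds its level under arbitrary spatial dependence.

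The null hypothesis of that test is that there is no effect anywhere. It yields a confidence interval if the effect is the same at all locations. In the model, however, the effect interacts with the confounders and with the noise. Each location, or even each exposed observation, then brings its own nuisance parameter, while the only independent replications are the $m$ time slices. Existing finite-sample methods do not cover this situation (see Appendix A for a review).

### 1.3 Conflict and forest loss in Colombia

The case study of Christiansen et al. (2020) shows why this matters. Using annual data from 2000 to 2018, they find that conflict increases forest loss in some departments and reduces it in others, and they suggest that these effects may cancel. The hypothesis they set out to test is that the *average* effect is zero. Their level guarantee does not cover this hypothesis, and it gives no interval for the amount of forest that the conflict destroyed or saved.

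The main obstacle is the pattern of exposure. In such data, typically no year is free of conflict everywhere. The undisturbed spatial field, whose dependence determines the estimation error, is then never observed in full.

### 1.4 Contributions and structure of the paper

We make three main contributions. First, we construct intervals that have finite-sample coverage under arbitrary spatial dependence, with a length bound whose constant does not involve the number of locations (Theorem 8). Second, we determine exactly which confidence levels are attainable (Theorem 10). Third, we show that the guarantee asymptotically costs nothing when exposures are rare (Theorem 12).

These results are in Section 2. Section 3 treats tests and the Student interval, and Section 4 returns to the case study. Proofs are collected in Appendix C.

## 2 Quantifying the uncertainty of causal effects

### 2.1 Latent spatial confounder model and inferential targets

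We observe $(X_s^t,Y_s^t)$ at locations $s=1,\dots,n$ and times $t=1,\dots,m$, where $m\ge3$.

**Definition 1 (Latent spatial confounder model; Christiansen et al., 2020).** The data come from an *LSCM* if
$$Y_s^t=f(X_s^t,H_s,\varepsilon_s^t),$$
where $f$ is measurable, $\mathbf H$ is a hidden time-invariant process, and the spatial processes $\boldsymbol\varepsilon^1,\boldsymbol\varepsilon^2,\dots$ are i.i.d. and independent of $(\mathbf X,\mathbf H)$.

The original definition also requires integrability and equal marginal distributions across space. Our positive results do not need these conditions, and our counterexamples within the LSCM satisfy them. All probabilities below are conditional on $(\mathbf X,\mathbf H)$.

Let $\mathbb R_0^m$ be the space of vectors in $\mathbb R^m$ with sum zero, and let $J$ be the orthogonal projection onto it. Let $\mathbb V$ be the space of $n\times m$ matrices $v$ whose rows $v_s$ lie in $\mathbb R_0^m$. Inner products and norms are entrywise Euclidean. A permutation $\sigma$ of the time points acts on all rows at once, $(\sigma v)_s^t=v_s^{\sigma(t)}$. We write $\mathbb P_\sigma$ and $\mathbb E_\sigma$ for averages over a uniform permutation. Finally, $\tilde Y\in\mathbb V$ denotes the response after subtracting each location's time average.

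**Assumption 1 (Exchangeable time slices).** There are known subspaces $\mathcal M_s\subseteq\mathbb R^m_0$ such that $\tilde Y=\mu+\xi$, where $\mu_s\in\mathcal M_s$ for all $s$, and $\sigma\xi$ has the same distribution as $\xi$ for every permutation $\sigma$.

The matrix $\mu$ may be random and may depend on $\xi$ in any way. Let $\Pi_s$ be the orthogonal projection onto $\mathcal M_s$, and let $\Pi$ act on $\mathbb V$ by applying $\Pi_s$ to row $s$. Given nonzero weights $w_s\in\mathcal M_s$, we define the target, its estimator and the residuals by
$$T=\langle w,\mu\rangle,\qquad \hat T=\langle w,\tilde Y\rangle,\qquad R=(I-\Pi)\tilde Y .$$
Thus $\hat T-T=\langle w,\xi\rangle$ and $R=(I-\Pi)\xi$. We have two applications in mind.

**Example 2 (Realized effect in an unrestricted LSCM).** Let $x=0$ denote no exposure. Let $D_s=\{t:X_s^t\ne0\}$ and $d_s=|D_s|$, and suppose that $1\le d_s\le m-2$. With $Y_s^t(0)=f(0,H_s,\varepsilon_s^t)$ and given $a_s>0$, consider
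$$T=\sum_{s}a_s\sum_{t\in D_s}\big(Y_s^t-Y_s^t(0)\big).\tag{1}$$
Let $\xi$ and $\mu$ be the centred versions of $Y(0)$ and $Y-Y(0)$. Assumption 1 then holds, with $\mathcal M_s$ the $d_s$-dimensional space of vectors in $\mathbb R_0^m$ that are constant outside $D_s$. The weights are $w_s^t=a_s$ for $t\in D_s$ and $w_s^t=-a_sd_s/(m-d_s)$ otherwise.

For $a_s=1$, $T$ is the total forest loss caused by conflict. For $a_s=1/(nd_s)$, $\hat T$ is the estimator used in the case study of Christiansen et al. (2020). Nothing is assumed about the effects. Since $T$ is random, an interval for it is a prediction interval. For its expectation, useful distribution-free intervals do not exist (Bahadur and Savage, 1956).

**Example 3 (Average causal effect).** Suppose, as in condition (L1) of Christiansen et al. (2020), that
$$Y_s^t=\varphi(X_s^t)^\top f_1(H_s)+f_2(H_s,\varepsilon_s^t)$$
for a known vector $\varphi$ of $p$ basis functions, with the intercept absorbed in $f_2$. Let the centred design matrices $\Phi_s\in\mathbb R^{m\times p}$ have rank $p$. The effect of changing $x'$ to $x$, averaged over the observed locations, is
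$$T=\frac1n\sum_s(\varphi(x)-\varphi(x'))^\top f_1(H_s).$$
Assumption 1 holds with $\mathcal M_s$ the column space of $\Phi_s$. The weights are $w_s=n^{-1}\Phi_s(\Phi_s^\top\Phi_s)^{-1}(\varphi(x)-\varphi(x'))$, so $\hat T$ averages the location-wise least squares estimates.

Our coverage results in this section use only Assumption 1. The next assumption serves to bound lengths, and its constants need not be known.

**Assumption 2 (Moments of order $q$).** There are $\lambda_1,\dots,\lambda_n\ge0$ such that
$$\big(\mathbb E|\langle v,\xi\rangle|^q\big)^{2/q}\le\sum_s\lambda_s\|v_s\|^2\quad\text{for all }v\in\mathbb V.$$
We write $\bar\tau^2=\sum_s\lambda_s\|w_s\|^2$.

To interpret $\bar\tau$, suppose that $\xi$ arises by centring i.i.d. slices with covariance matrix $\Sigma$. The variance of $\hat T-T$ is then
$$\tau^2=\sum_{s,s'}\Sigma_{ss'}\langle w_s,w_{s'}\rangle .$$
For $q=2$, the inequality of arithmetic and geometric means shows that we may take $\lambda_s=\sum_{s'}|\Sigma_{ss'}|\,\|w_{s'}\|/\|w_s\|$. This gives
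$$\bar\tau^2=\sum_{s,s'}|\Sigma_{ss'}|\,\|w_s\|\,\|w_{s'}\| .$$
Hence $\bar\tau=\tau$ for uncorrelated locations. If the absolute row sums of $\Sigma$ are bounded and $\|w_s\|=O(1/n)$, then $\bar\tau=O(n^{-1/2})$.

For $q>2$, suppose that every centred linear combination of a slice has $L^q$ norm at most $\kappa$ times its standard deviation. The same $\lambda_s$ then work after multiplication by $(q-1)\kappa^2$. This follows from the inequality $\|\sum_tZ_t\|_{L^q}^2\le(q-1)\sum_t\|Z_t\|_{L^q}^2$ for independent centred variables (Rio, 2009).

### 2.2 Failure of the usual standard errors

The usual methods for unknown spatial dependence use the residuals only through the $m\times m$ matrix $w^\top R$. Time-clustered standard errors and those of Driscoll and Kraay (1998) are functions of its diagonal. The panel-corrected variance of Beck and Katz (1995) is $\|w^\top R\|^2/m$. Permuting or resampling the time slices of $R$ produces sums of its entries. All these methods can fail completely, even for very rare exposures.

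**Proposition 4 (Vanishing coverage).** *In Example 2, let $m\ge5$ and $a_s=1$, and take one location for each three-element set of exposure times. There is an LSCM in which, with probability at least $1-(1+3\log m)/m$,*
$$w^\top R=0\qquad\text{and}\qquad\hat T-T\ge1 .$$

### 2.3 Confidence intervals

#### 2.3.1 Definition, validity and length

The difficulty is that noise lying in $\mathcal M_s$ leaves no trace in the residuals. The following quantities measure how likely this is.

**Definition 5 (Masking coefficients).** For $2\le q<\infty$, let
$$\rho_q=\max_s\max_{u}\ \mathbb E_\sigma\|\Pi_s\sigma u\|^q,\qquad \rho_\infty=\max_s\max_u\ \mathbb P_\sigma(\sigma u\in\mathcal M_s),$$
where $u$ ranges over the unit vectors of $\mathbb R_0^m$.

These coefficients depend only on the design, and they are computed one location at a time.

**Proposition 6 (Values of the masking coefficients).**

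1. *We have $\rho_2=\max_s\dim(\mathcal M_s)/(m-1)$, and $\rho_q\downarrow\rho_\infty$ as $q\to\infty$.*
2. *In Example 2, $\rho_\infty=\max_sd_s/m$.*
3. *If all leverages satisfy $1/m+(\Pi_s)_{tt}\le1-\delta$ for some $\delta>0$, then $\rho_q\le(1-\delta/2)^{q/2}+12/(m\delta^2)$.*

If $\xi$ were observed, we could calibrate $\langle w,\xi\rangle$ against the placebo statistics $\langle\sigma w,\xi\rangle$. The residuals reveal only the contribution of $(I-\Pi)\sigma w$ to such a statistic. We therefore treat the masked remainder $\Pi\sigma w$ as a new weight matrix and move it to other time points. Part of it is masked again, and we repeat the step indefinitely.

**Definition 7 (Iterated placebo norm).** Let $\sigma_0,\sigma_1,\dots$ be independent uniform permutations. Set $\psi_0=\sigma_0w$ and $\psi_k=\sigma_k\Pi\psi_{k-1}$ for $k\ge1$. For $q\ge2$, $\beta>\rho_q$ and $v\in\mathbb V$, define
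$$S(v)=\Big(\sum_{k=0}^\infty\beta^{-k}\,\mathbb E|\langle\psi_k,v\rangle|^q\Big)^{1/q},$$
where the expectation is over the permutations only.

**Theorem 8 (Validity and length).** *Let $q\ge2$ and $\rho_q<\beta<\alpha<1$, and put*
$$c=\big(\alpha^{1/(q-1)}-\beta^{1/(q-1)}\big)^{-(q-1)/q}.$$
*Then $S$ is finite, and under Assumption 1,*
$$\mathbb P\big(|\hat T-T|\le c\,S(R)\big)\ge1-\alpha .$$
*If Assumption 2 also holds, then*
$$\mathbb E[c\,S(R)]\le C\bar\tau,\qquad\text{where } C=c\,(1-\rho_q/\beta)^{-1/q}.$$

Coverage requires no moments and no restriction on the spatial dependence. Neither the condition on $\alpha$ nor the constant $C$ involves $n$. For $q=2$ the series can be summed explicitly.

**Corollary 9 (Closed form).** *Let $K_{ss'}=\operatorname{tr}(\Pi_s\Pi_{s'})/(m-1)$. For $q=2$,*
$$S(R)^2=\frac1{m-1}\sum_{s,s'}\frac{\langle w_s,w_{s'}\rangle\,\langle R_s,R_{s'}\rangle}{1-K_{ss'}/\beta}.\tag{2}$$
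*For $\rho_2<\alpha<1$ and $\beta=\sqrt{\alpha\rho_2}$, the interval $\hat T\pm S(R)/\sqrt{\alpha-\beta}$ has coverage at least $1-\alpha$ under Assumption 1. Under Assumption 2, its expected half-length is at most*
$$\frac{\bar\tau}{\sqrt\alpha-\sqrt{\rho_2}} .$$

For comparison, Chebyshev's inequality with a *known* variance gives the half-length $\tau/\sqrt\alpha$. Without its denominators, (2) is essentially the panel-corrected variance, which fails by Proposition 4.

#### 2.3.2 Attainable confidence levels

Theorem 8 applies to every $\alpha>\rho_\infty$ once $q$ is large enough. No method can go below this threshold.

**Theorem 10 (Exact threshold).** *Consider Example 2 with any exposure pattern. Let $\rho=\max_sd_s/m$ and $\alpha\in(0,1)$.*

1. *If $\alpha<\rho$, then no interval that is bounded for every dataset covers $T$ with probability at least $1-\alpha$ in every LSCM.*
2. *If $\alpha\ge\rho$, then such an interval exists. It can be chosen to have expected half-length at most $C\bar\tau$ whenever Assumption 2 holds with exponent $q$, where $q$ and $C$ depend only on $m$.*
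3. *If $\alpha\ge\rho+\delta$ for some $\delta>0$, then $q$ and $C$ can be chosen to depend only on $\delta$.*

The threshold is that of the most exposed location taken alone. A Bonferroni combination of location-wise intervals would require $\alpha\ge\sum_sd_s/m$, which is impossible once $n\ge m$.

**Remark 11 (General designs).** Under Assumption 1, $\rho_\infty$ plays the same role for other designs. Let $(s,u)$ attain $\rho_\infty$, and suppose that $w_s$ is not orthogonal to any of the finitely many vectors $\sigma u\in\mathcal M_s$. This holds for almost every $w_s\in\mathcal M_s$, and always if $\dim\mathcal M_s=1$. Take $\xi_s=z\,\sigma u$ with $\sigma$ uniform, and let all other rows be zero. With probability $\rho_\infty$, we have $R=0$ while $\hat T-T$ is a nonzero multiple of $z$. Letting $z\to\infty$ shows that no interval $\hat T\pm r(R)$ with $r(0)<\infty$ is valid for $\alpha<\rho_\infty$.

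In Example 3 the threshold is mild. For one covariate, $\rho_2=1/(m-1)$ whatever the design. By Proposition 6, the number of basis functions may even be proportional to $m$, provided that the leverages stay away from one and $m$ is large.

#### 2.3.3 Efficiency

When $\rho_2$ is small, $S$ can serve as a correction to the residual permutation interval. Define the permutation quantile
$$Q_a(v)=\min\{z\ge0:\mathbb P_\sigma(|\langle w,\sigma v\rangle|>z)\le a\}.$$
An oracle who knew the time slices of $\xi$, but not their order, could use the half-length $Q_\alpha(\xi)$. Below, $z_{1-\alpha/2}$ is the standard normal quantile.

**Theorem 12 (Asymptotically optimal length).** *Fix $\alpha\in(0,1)$ and suppose that $\gamma=\rho_2^{1/4}<\alpha/3$. Take $q=2$ and $\beta=2\rho_2$, and let*
$$r=Q_{\alpha-2\gamma}(R)+2\gamma\,S(R).$$

1. *Under Assumption 1, $\mathbb P(|\hat T-T|\le r)\ge1-\alpha$.*
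2. *If Assumption 2 also holds, then $\mathbb Er\le\mathbb E\,Q_{\alpha-3\gamma}(\xi)+4\gamma\bar\tau$.*
3. *Along any sequence of models with i.i.d. Gaussian slices, $\tau>0$ and $\gamma\bar\tau/\tau\to0$, we have $\limsup\mathbb Er/\tau\le z_{1-\alpha/2}$.*
4. *For i.i.d. Gaussian slices with known diagonal $\Sigma$, every interval with coverage $1-\alpha$ for all deterministic $\mu$ has worst-case expected half-length at least $z_{1-\alpha/2}\,\tau$.*

Thus, as $\rho_2\to0$, protection against all noise distributions and all spatial dependence costs nothing when the noise is in fact independent and Gaussian. No relation between $n$ and $m$ is required.

#### 2.3.4 Extensions

Appendix B treats lagged and spill-over effects, other invariance groups, and additive time-varying confounders. It shows in particular that the threshold disappears for Gaussian noise.

## 3 Testing for a vanishing average effect

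Our intervals give a test of $H_0:T=0$ that allows local effects of opposite signs.

**Corollary 13 (Level and power).** *In the setting of Theorem 8, reject $H_0$ if $|\hat T|>c\,S(R)$. Under Assumption 1, $\mathbb P(\text{reject},\,T=0)\le\alpha$. If Assumption 2 also holds, then for all $\Delta>0$,*
$$\mathbb P(\text{do not reject},\,|T|\ge\Delta)\le(1+C)\,\bar\tau/\Delta .$$

The second claim is Markov's inequality applied to $|\hat T-T|+cS(R)$. Under weak spatial dependence, the test therefore detects average effects of order $n^{-1/2}$ with $m$ fixed.

For a single covariate there is a further way to remove the local effects. If $p=1$ in Example 3, then $\mu_s$ is a multiple of $w_s$, so $w^\top\mu$ is a symmetric matrix. The antisymmetric part of $M=w^\top\tilde Y$ thus contains only noise, while $\hat T=\operatorname{tr}M$.

**Theorem 14 (Student interval under arbitrary spatial covariance).** *Consider Example 3 with $p=1$. Suppose that the slices $(f_2(H_s,\varepsilon_s^t))_{s\le n}$ are Gaussian, with any mean and any covariance $\Sigma$. Let*
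$$\hat V=\frac{\|M-M^\top\|^2}{2(m-2)} .$$
*Then $\hat V$ is independent of $\hat T$ and $\mathbb E\hat V=\tau^2$. For every $\alpha\in(0,1)$,*
$$\mathbb P\Big(|\hat T-T|\le t_{m-2,\,1-\alpha/2}\sqrt{\hat V}\Big)\ge1-\alpha,$$
*where $t_{m-2,\,1-\alpha/2}$ is the quantile of Student's distribution with $m-2$ degrees of freedom.*

For $n=1$ this is the classical interval for a regression slope. The same critical value is valid for any number of locations, each with its own design and its own slope.

## 4 Conflict and forest loss in Colombia

We do not reanalyse the data, but our results show what $m=19$ annual observations can support.

For the realized effect (1), we have $\rho\ge1/19>0.05$. By Theorem 10, the LSCM alone cannot justify a bounded 95% interval. Any such interval must use further information, such as a bound on the response or on its tails. For the locations with a single conflict year, Corollary 9 gives a 90% interval. The factor $1/(\sqrt\alpha-\sqrt{\rho_2})$ is then about $12.4$, because this level is close to the threshold.

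Suppose instead that each location has its own time-constant effect, as in Example 3. Corollary 9 then gives a 90% interval with the same factor, using all locations that saw both conflict and peace. If the noise is also Gaussian, Theorem 14 gives a 95% interval with critical value $2.11$. Whatever the spatial covariance, its expected length exceeds that of $\hat T\pm1.96\,\tau$ by less than 8%.

## 5 Conclusions and future work

### 5.1 Methodology

Exchangeability of time slices suffices for inference on the size of a causal effect, with unrestricted heterogeneity and unrestricted spatial dependence. The attainable confidence levels are determined by the most exposed location. At each attainable level, the interval can shrink at the rate that weak spatial dependence would allow.

Our results have several limitations. The constants are large near the threshold, and Theorem 12 requires $\rho_2$ to be very small. We have given a closed form for $S$ only when $q=2$. The general length bound involves $\bar\tau$, which may exceed $\tau$ considerably under strong dependence, and we do not know whether $\tau$ is attainable in Example 2.

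### 5.2 Case study

Our guarantees share the temporal exchangeability assumption of the permutation test of Christiansen et al. (2020). Trends can be included in the spaces $\mathcal M_s$, and serial dependence can be addressed by permuting blocks. Both steps can increase the masking coefficients. For short records it would be useful to determine the best combination of our construction with known bounds on the response.

## Appendix A: Existing methodology

**Causal inference for panels.** Effects attributable to a treatment were studied by Rosenbaum (2001). The closest panel method is that of Chernozhukov et al. (2021), who permute residuals over time to test specified effect paths and handle average effects by aggregation. Aggregation is suited to a common treatment period, which leaves untreated periods for calibration. Conley and Taber (2011) and Liu and Xu (2026) calibrate across units, which requires the units to be comparable in distribution. Cattaneo et al. (2022) derive prediction intervals for staggered synthetic controls under model and tail conditions. Alvarez and Ferman (2025) relate prediction intervals to tests of sharp null hypotheses, and Alvarez et al. (2025) survey the area.

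Our point estimators are not new. Example 2 uses an imputation estimator, for which Borusyak et al. (2024) give conservative asymptotic inference with independent units. Example 3 uses the mean group estimator of Pesaran and Smith (1995). The $t$-test of Ibragimov and Müller (2010), applied to blocks of time points, would need every local effect to be estimable within every block.

**Exact tests in regression.** Lei and Bickel (2021), Wen et al. (2025) and Guan (2024) obtain finite-sample tests by removing the nuisance space together with permuted copies of it. Related constructions appear in Li et al. (2026), Guo et al. (2026) and Halkiewicz (2026). This approach can be applied to Example 3 for suitable designs, but it meets an obstruction in Example 2.

There, a linear statistic that is free of the nuisance must put weights $\kappa a_s$ on the exposed cells, for some constant $\kappa$. To be free of the permuted nuisance, it must put weights $\kappa'a_s$ on the permuted cells. If a single cell belongs to both sets, then $\kappa=\kappa'$, and the statistic responds identically to the true and the permuted exposure. In the design of Proposition 4, every permutation has such a cell.

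**Origins of the tools.** Chebyshev's inequality with estimated moments under exchangeability is due to Saw et al. (1984). Dividing a statistic by its group average is a standard construction of e-values (Koning, 2023). The series in Definition 7 is modelled on Lyapunov functions for random linear systems (Costa et al., 2005), and its iteration resembles the randomized Kaczmarz method (Strohmer and Vershynin, 2009). To our knowledge, their use to remove nuisance parameters from a permutation argument is new.

Proposition 4 uses a signed measure of the kind introduced by Grigoriev (2001). Part 3 of Theorem 12 uses the two-permutation argument of Hoeffding (1952). The convexity step in Theorem 14 goes back to Hájek (1962) and Mickey and Brown (1966).

## Appendix B: Extensions of our methodology

### B.1 Lagged and spill-over effects

Example 2 uses only that the slices of $Y(0)$ are exchangeable and that $Y_s^t=Y_s^t(0)$ for $t\notin D_s$. We may therefore enlarge the sets $D_s$ to include all cells that can be affected by earlier or neighbouring exposures. The coverage and length guarantees then hold for the total effect on these cells.

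### B.2 Other invariance groups

The proof of Theorem 8 applies without change to any compact group of orthogonal maps of $\mathbb R_0^m$ that leaves the law of $\xi$ invariant, with $\sigma$ drawn from Haar measure. One example is the group of block permutations.

For i.i.d. Gaussian slices with arbitrary covariance, we may use all orthogonal maps of $\mathbb R_0^m$. With $p_s=\dim\mathcal M_s\le m-2$, the variable $\|\Pi_s\sigma u\|^2$ then has the $\mathrm{Beta}(p_s/2,(m-1-p_s)/2)$ distribution. Hence $\rho_q\to0$, and every confidence level is attainable.

### B.3 Additive time-varying confounders

In Example 2, add an arbitrary hidden term $G^t$ to all responses at time $t$, and allow locations that are never exposed. Let $\rho=\max_sd_s/m$, and let $\rho'$ be the largest fraction of locations exposed at one time. Assume that $\kappa=1-\rho-\rho'>0$.

Replace $\mathbb V$ by the space of matrices with zero row and column sums. The projection $\mathcal J$ onto this space removes $G^t$. If $u$ is supported on the set $D$ of exposed cells, then Cauchy–Schwarz applied to its row and column means gives $\|\mathcal Ju\|^2\ge\kappa\|u\|^2$.

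Let $\Pi$ be the projection onto the space of these matrices $\mathcal Ju$. Since $u\mapsto\mathcal Ju$ is injective, (1) equals $\langle w,\mathcal J(Y-Y(0))\rangle$ for a unique $w$ in that space. For $v\in\mathbb V$,
$$\|\Pi v\|=\sup_{u\neq0}\frac{\langle v,u\rangle}{\|\mathcal Ju\|}\le\kappa^{-1/2}\|\mathbb 1_Dv\|,\qquad\text{so}\qquad \mathbb E_\sigma\|\Pi\sigma v\|^2\le\frac\rho\kappa\|v\|^2 .$$
This replaces inequality (4) below. Theorem 8 therefore holds with $q=2$, equal $\lambda_s$, and $\rho/\kappa$ in place of $\rho_2$.

## Appendix C: Proofs

We repeatedly use that, for $u,u'\in\mathbb R_0^m$,
$$\mathbb E_\sigma\big[(\sigma u)(\sigma u')^\top\big]=\frac{\langle u,u'\rangle}{m-1}\,J.\tag{3}$$
Indeed, the matrix on the left has diagonal entries $\langle u,u'\rangle/m$, equal off-diagonal entries, and zero row sums.

The counterexamples in C.1 and C.5 use $f(x,h,e)=he\,\mathbb 1\{x=0\}$ and $\varepsilon_s^t=\zeta^t$, where the $\zeta^t$ are i.i.d. and take finitely many values. The required values of $H_1,\dots,H_n$ occur with positive probability under a suitable finite-valued i.i.d. law.

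### C.1 Proof of Proposition 4

Index the locations by three-element sets $D$. Write $x_t=\mathbb 1\{t\in D\}$ and $x_A=\prod_{t\in A}x_t$, regarded as functions of $D$. Let $B=\{1,2,3\}$, and define $b_0=1$ and
$$(3-k)\,b_{k+1}=(6-m-k)\,b_k,\qquad k=0,1,2.$$
Put $H_D=b_{|D\cap B|}$, and let $\Lambda(g)=\sum_DH_D\,g(D)$.

We claim that $\Lambda(x_A)=b_{|A\cap B|}$ whenever $|A|\le3$. For $|A|=3$ this is the definition. For smaller $A$ we use downward induction and the identity $\sum_{t\notin A}x_{A\cup\{t\}}=(3-|A|)x_A$. With $k=|A\cap B|$ and $l=|A\setminus B|$, it gives
$$(3-k-l)\,\Lambda(x_A)=(m-3-l)\,b_k+(3-k)\,b_{k+1}=(3-k-l)\,b_k,$$
which proves the claim. Consequently, for $j\notin B$, we have $\Lambda(x_j)=1$ and $\Lambda((1-x_j)g)=0$ for every polynomial $g$ of degree at most two in $x_1,\dots,x_m$.

The weights and residuals are
$$w_D^t=x_t-\frac{3(1-x_t)}{m-3},\qquad R_D^{t'}=H_D\sum_j\zeta^j(1-x_j)\Big(\mathbb 1\{j=t'\}-\frac{1-x_{t'}}{m-3}\Big).$$
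Every entry of $w^\top R$ is therefore of the form $\sum_j\zeta^j\Lambda((1-x_j)g_j)$ with $\deg g_j\le2$. If $\zeta^1=\zeta^2=\zeta^3=0$, it follows that $w^\top R=0$ and
$$\hat T-T=\sum_j\zeta^j\Lambda(w^j)=\sum_j\zeta^j .$$
Now let the $\zeta^j$ be Bernoulli variables with mean $\pi=(\log m)/m$. The probability that they vanish on $B$ but not everywhere is
$$(1-\pi)^3-(1-\pi)^m\ge1-3\pi-1/m.\qquad\square$$

### C.2 Proof of Proposition 6

*Part 1.* The formula for $\rho_2$ follows from (3). For fixed $s$, the continuous functions $F_q(u)=\mathbb E_\sigma\|\Pi_s\sigma u\|^q$ on the unit sphere decrease pointwise to $F_\infty(u)=\mathbb P_\sigma(\sigma u\in\mathcal M_s)$. Let $\ell=\lim_q\max F_q$, so that $\ell\ge\max F_\infty$. The sets $\{F_q\ge\ell\}$ are nonempty, compact and nested. At a common point we have $F_\infty\ge\ell$. Taking the maximum over $s$ proves the claim.

*Part 2.* We have $\sigma u\in\mathcal M_s$ if and only if $u$ is constant on a uniformly random set of size $k=m-d_s\ge2$. Since $u$ is not constant, its level sets can be merged into two classes of sizes $j$ and $m-j$, with $1\le j\le m-1$. By convexity of $j\mapsto\binom jk$, the number of $k$-sets on which $u$ is constant is at most
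$$\binom jk+\binom{m-j}k\le\binom{m-1}k .$$
Equality holds if all entries of $u$ but one agree. Finally, $\binom{m-1}k/\binom mk=d_s/m$.

*Part 3.* The bound is trivial for $m<12$, so let $m\ge12$. Fix $s$ and a unit vector $u\in\mathbb R_0^m$, and put $z=\sigma u$ and $P=J-\Pi_s$. Then $P$ is an orthogonal projection with zero row sums and $P_{tt}\ge\delta$. Hence
$$\|\Pi_sz\|^2=1-z^\top Pz\le1-\delta-U,\qquad U=\sum_{i\ne j}P_{ij}z_iz_j .$$
Write $\kappa=\sum_tu_t^4\in[0,1]$ and $(m)_k=m(m-1)\cdots(m-k+1)$. Since $\sum_tu_t=0$,
$$\mathbb Ez_1^2z_2^2=\frac{1-\kappa}{(m)_2},\qquad\mathbb Ez_1^2z_2z_3=\frac{2\kappa-1}{(m)_3},\qquad\mathbb Ez_1z_2z_3z_4=\frac{3-6\kappa}{(m)_4}.$$
In the expansion of $\mathbb EU^2$, these moments have coefficients $2A_2$, $4A_3$ and $A_4$, where
$$A_2=\sum_iP_{ii}(1-P_{ii}),\qquad A_3=\sum_iP_{ii}^2-A_2,\qquad A_4=(\operatorname{tr}P)^2-2A_2-4A_3 .$$
We have $0\le A_2\le m/4$, $|A_3|\le m$ and $|A_4|\le2m^2$. Therefore
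$$\mathbb EU^2\le\frac{m}{2(m)_2}+\frac{4m}{(m)_3}+\frac{6m^2}{(m)_4}\le\frac3m .$$
By Markov's inequality, $\|\Pi_sz\|^2\le1-\delta/2$ outside an event of probability at most $12/(m\delta^2)$. On that event we use $\|\Pi_sz\|\le1$. $\square$

### C.3 Proof of Theorem 8

*Step 1: a contraction that does not depend on $n$.* For any $\lambda_s\ge0$, write $|v|_\lambda^2=\sum_s\lambda_s\|v_s\|^2$. Minkowski's inequality in $L^{q/2}$ gives
$$\big(\mathbb E_\sigma|\Pi\sigma v|_\lambda^q\big)^{2/q}\le\sum_s\lambda_s\big(\mathbb E_\sigma\|\Pi_s\sigma v_s\|^q\big)^{2/q}\le\rho_q^{2/q}\,|v|_\lambda^2.\tag{4}$$
Permutations preserve $|\cdot|_\lambda$, so $|\psi_{k+1}|_\lambda=|\Pi\psi_k|_\lambda$. Given $\sigma_0,\dots,\sigma_{k-1}$, the matrix $\psi_k$ is a uniform permutation of a fixed matrix. Hence (4) and induction yield
$$\mathbb E|\psi_k|_\lambda^q\le\rho_q^k\,|w|_\lambda^q.\tag{5}$$
Taking $\lambda_s=1$ and using Cauchy–Schwarz shows that $S$ is finite, because $\beta>\rho_q$.

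*Step 2: a fixed-point identity.* The function $S$ is an $L^q$ norm of a linear function of $v$, and hence a seminorm. The law of each $\psi_k$ is permutation invariant, so $S(\sigma v)=S(v)$. Moreover,
$$\langle\psi_0,v\rangle=\langle w,\sigma_0^{-1}v\rangle,\qquad\langle\psi_{k+1},v\rangle=\langle\psi_k,\Pi\sigma_{k+1}^{-1}v\rangle,$$
where $\sigma_{k+1}^{-1}$ is uniform and independent of $\psi_k$. Separating the first term of the series gives
$$S(v)^q=\mathbb E_\sigma\Big[\,|\langle w,\sigma v\rangle|^q+\beta^{-1}S(\Pi\sigma v)^q\Big].\tag{6}$$

*Step 3: coverage.* Call $v\in\mathbb V$ *good* if
$$|\langle w,v\rangle|^q+\beta^{-1}S(\Pi v)^q\le\alpha^{-1}S(v)^q.\tag{7}$$
By (6), the invariance of $S$ and Markov's inequality,
$$\mathbb P_\sigma(\sigma v\text{ is not good})\le\alpha\qquad\text{for every }v\in\mathbb V.\tag{8}$$
If $S(v)=0$, this probability is zero by (6). Averaging (8) over $v=\xi$ and using Assumption 1 shows that $\xi$ is good with probability at least $1-\alpha$.

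Let $\kappa=(\beta/\alpha)^{1/(q-1)}\in(0,1)$. Since $\xi=\Pi\xi+R$, the triangle inequality and convexity of $z\mapsto z^q$ give
$$\frac{S(\xi)^q}{\alpha}\le\frac{S(\Pi\xi)^q}{\alpha\kappa^{q-1}}+\frac{S(R)^q}{\alpha(1-\kappa)^{q-1}}=\beta^{-1}S(\Pi\xi)^q+c^qS(R)^q .$$
If $\xi$ is good, we insert this bound into (7). The unobserved term $\beta^{-1}S(\Pi\xi)^q$ cancels, leaving $|\langle w,\xi\rangle|\le cS(R)$.

*Step 4: length.* Take the permutations independent of $\xi$. We have $\langle\psi_k,R\rangle=\langle(I-\Pi)\psi_k,\xi\rangle$ and $|(I-\Pi)\psi_k|_\lambda\le|\psi_k|_\lambda$. Assumption 2 and (5) then give
$$\mathbb ES(R)^q\le\sum_k\beta^{-k}\,\mathbb E|\psi_k|_\lambda^q\le\frac{\bar\tau^q}{1-\rho_q/\beta}.\tag{9}$$
The same bound holds for $\mathbb ES(\xi)^q$. Jensen's inequality completes the proof. $\square$

### C.4 Proof of Corollary 9

Fix $s,s'$ and let $g_k=\mathbb E\langle\psi_{k,s},\psi_{k,s'}\rangle$. By (3), $\mathbb E[\psi_{k,s}\psi_{k,s'}^\top]=g_kJ/(m-1)$. Hence
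$$g_{k+1}=\mathbb E\langle\Pi_s\psi_{k,s},\Pi_{s'}\psi_{k,s'}\rangle=K_{ss'}\,g_k,\qquad g_0=\langle w_s,w_{s'}\rangle .$$
It follows that
$$\mathbb E\langle\psi_k,v\rangle^2=\frac1{m-1}\sum_{s,s'}(K_{ss'})^k\langle w_s,w_{s'}\rangle\langle v_s,v_{s'}\rangle .$$
Since $0\le K_{ss'}\le\rho_2<\beta$, summing the geometric series gives (2). The remaining claims follow from Theorem 8, because $(\alpha-\beta)(1-\rho_2/\beta)=(\sqrt\alpha-\sqrt{\rho_2})^2$ for $\beta=\sqrt{\alpha\rho_2}$. $\square$

### C.5 Proof of Theorem 10

*Part 1.* Fix an interval that is bounded for every dataset, and let $s_0$ attain $\rho$. Take $H_{s_0}=-1$ and $H_s=0$ otherwise. The data are then determined by $(\zeta^t)_{t\notin D_{s_0}}$, while
$$T=a_{s_0}\sum_{t\in D_{s_0}}\zeta^t .$$
Choose $0<z_1<\dots<z_L$ recursively. Only finitely many datasets have all their visible $\zeta^t$ in $\{z_1,\dots,z_k\}$. We take $z_{k+1}$ so large that $a_{s_0}z_{k+1}$ exceeds the upper endpoint of the interval for each of them.

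Let the $\zeta^t$ be uniform on $\{z_1,\dots,z_L\}$. If they are distinct and the largest occurs at a time in $D_{s_0}$, the interval misses $T$. By symmetry, this event has probability at least $\rho\,(1-\binom m2/L)$, which exceeds $\alpha$ for large $L$.

*Part 2.* For given $m$ there are finitely many possible sets $D_s$. By Proposition 6, we can choose $q$ depending only on $m$ such that $\rho_q\le\rho+1/(6\,m!)$ for every design. Apply Theorem 8 with
$$\beta=\rho+\frac1{3\,m!}\qquad\text{and level}\qquad\alpha'=\rho+\frac1{2\,m!}.$$
The resulting constant $C$ is bounded in terms of $m$. The probability in (8) is at most $\alpha'$, and both this probability and $\rho$ are integer multiples of $1/m!$. It is therefore at most $\rho\le\alpha$, and Step 3 gives coverage at least $1-\alpha$.

*Part 3.* If $m-1\ge2/\delta$, then $\rho_2=\rho+\rho/(m-1)\le\alpha-\delta/2$. Corollary 9 applies with $q=2$ and $C\le4/\delta$. For the finitely many remaining values of $m$, use part 2 and take the largest $q$ and $C$. This is permitted because Assumption 2 for one exponent implies it for all smaller exponents. $\square$

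### C.6 Proof of Theorem 12

The function $Q_a$ is even and permutation invariant. A union bound and Markov's inequality give
$$Q_{a+b}(v+v')\le Q_a(v)+Q_b(v'),\qquad Q_a(v)\le S(v)/\sqrt a.\tag{10}$$

*Part 1.* By Assumption 1, $|\langle w,\xi\rangle|\le Q_{\alpha-\gamma}(\xi)$ outside an event of probability at most $\alpha-\gamma$.

Put $\eta=\sqrt{\beta/\gamma}=\sqrt2\,\gamma^{3/2}<0.28$. By (6), $\mathbb E_\sigma S(\Pi\sigma v)^2\le\beta S(v)^2$. Markov's inequality and Assumption 1 show that $S(\Pi\xi)\le\eta S(\xi)$ outside an event of probability at most $\gamma$. By the triangle inequality, this implies $S(\Pi\xi)\le\eta S(R)/(1-\eta)$.

Outside both events, (10) yields
$$|\hat T-T|\le Q_{\alpha-2\gamma}(R)+\frac{S(\Pi\xi)}{\sqrt\gamma}\le Q_{\alpha-2\gamma}(R)+\frac{\sqrt2\,\gamma}{1-\eta}\,S(R)\le r .$$

*Part 2.* By (10),
$$r\le Q_{\alpha-3\gamma}(\xi)+S(\Pi\xi)/\sqrt\gamma+2\gamma S(R).$$
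By (9), both $\mathbb ES(R)^2$ and $\mathbb ES(\xi)^2$ are at most $2\bar\tau^2$. By (6) and Assumption 1, $\mathbb ES(\Pi\xi)^2\le\beta\,\mathbb ES(\xi)^2\le4\gamma^4\bar\tau^2$. Since $\gamma<1/3$, the last two terms have total expectation at most $(2\sqrt\gamma+2\sqrt2)\gamma\bar\tau\le4\gamma\bar\tau$.

*Part 3.* Since $\bar\tau\ge\tau$, we have $\gamma\to0$. Let $b=\Sigma^{1/2}w\in\mathbb V$, so that $\|b\|=\tau$. For fixed $\sigma$ and $\sigma'$, the variables $\langle\sigma w,\xi\rangle/\tau$ and $\langle\sigma'w,\xi\rangle/\tau$ are jointly Gaussian with standard normal marginals and correlation $\langle\sigma b,\sigma'b\rangle/\|b\|^2$. For independent uniform permutations, (3) shows that the mean square of this correlation is
$$\frac{\sum_{s,s'}\langle b_s,b_{s'}\rangle^2}{(m-1)\|b\|^4}\le\frac1{m-1}\le\rho_2\to0 .$$
Hence, for each $z\ge0$, the random variable $\mathbb P_\sigma(|\langle w,\sigma\xi\rangle|\le z\tau)$ has mean $2\Phi(z)-1$ and variance tending to zero. Here $\Phi$ is the standard normal distribution function.

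It follows that $Q_{\alpha-3\gamma}(\xi)/\tau\to z_{1-\alpha/2}$ in probability. These ratios are eventually bounded in $L^2$, because $Q_a(\xi)^2\le\mathbb E_\sigma\langle w,\sigma\xi\rangle^2/a$. Their expectations therefore converge too, and part 2 gives the claim.

*Part 4.* We may assume that $\tau>0$. Consider the submodel in which $Y_s$ equals $\theta\,\Sigma_{ss}w_s/\tau^2$ plus mean-zero Gaussian noise. Then $T=\theta$, and $\hat T\sim N(\theta,\tau^2)$ is sufficient. Under a $N(0,A)$ prior, the posterior is normal with standard deviation $\tau_A=(\tau^{-2}+A^{-1})^{-1/2}$.

An interval of half-length $L$ has posterior probability at most $2\Phi(L/\tau_A)-1$, which is concave in $L\ge0$. By Jensen's inequality, coverage $1-\alpha$ forces the prior average of $\mathbb EL$ to be at least $z_{1-\alpha/2}\tau_A$. Let $A\to\infty$. $\square$

### C.7 Proof of Theorem 14

Put $N=w^\top\xi$. Since $w^\top\mu$ is symmetric, we have $M-M^\top=N-N^\top$. Also, $\hat T-T=\operatorname{tr}N$.

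Let $u_1,\dots,u_{m-1}$ be an orthonormal basis of $\mathbb R_0^m$ consisting of eigenvectors of $w^\top\Sigma w$, with eigenvalues $\nu_i\ge0$. Then $\sum_i\nu_i=\tau^2$. The vectors $\xi u_j$ are i.i.d. $N(0,\Sigma)$. The entries $N_{ij}=u_i^\top Nu_j$ are therefore independent, with $N_{ij}\sim N(0,\nu_i)$. They determine $N$, which has zero row and column sums. If $\tau=0$, then $N=0$ almost surely and there is nothing to prove, so assume $\tau>0$.

The trace uses only the diagonal entries and $\hat V$ uses only the off-diagonal ones, so the two are independent. For $i<j$, write $N_{ij}-N_{ji}=\sqrt{\nu_i+\nu_j}\,Z_{ij}$ with independent standard normal $Z_{ij}$, and put $Z_{ji}=Z_{ij}$. Then
$$\hat V=\frac1{m-2}\sum_{i<j}(\nu_i+\nu_j)Z_{ij}^2=\sum_i\nu_iU_i,\qquad U_i=\frac1{m-2}\sum_{j\ne i}Z_{ij}^2\sim\frac{\chi^2_{m-2}}{m-2}.$$
In particular, $\mathbb E\hat V=\tau^2$.

For $t=t_{m-2,\,1-\alpha/2}$, the function $g(y)=2-2\Phi(t\sqrt y)$ is convex on $[0,\infty)$. Therefore
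$$\mathbb P\big(|\hat T-T|>t\sqrt{\hat V}\big)=\mathbb E\,g\Big(\sum_i\frac{\nu_i}{\tau^2}U_i\Big)\le\sum_i\frac{\nu_i}{\tau^2}\,\mathbb Eg(U_i)=\alpha.\qquad\square$$
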